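# Small Teams Suffice: Global Policy Optimization for Mean-Field Multi-Agent Reinforcement Learning, Independent of the Numbers of Agents and States

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field methods remove the number of agents $N$ from the sample complexity of cooperative multi-agent reinforcement learning (MARL). Existing guarantees pay for this with exponential dependence on the local state space $\mathcal S$, or with realizability and concentrability assumptions. We show that neither is needed when the interaction is smooth. Fix the horizon and the action set. For analytic interactions, a search over proximal policy optimization (PPO) policies finds a globally $\varepsilon$-optimal shared policy with $\mathrm{poly}(1/\varepsilon)$ simulator calls, independent of both $N$ and $|\mathcal S|$. With $2\kappa$ bounded derivatives the cost is $\exp(\widetilde O(\varepsilon^{-1/\kappa}))$, and we prove that this exponent is optimal. The key fact is that the value of every shared policy in an infinite population is close to one fixed signed combination of its values in a few small teams. Without a simulator, large teams can be exponentially worse to train on. A learner restricted to episodes with $N$ agents may need $\exp(\Omega(\min\{N,|\mathcal S|\}))$ of them at a constant accuracy, where $O(|\mathcal S|)$ episodes with small teams suffice.

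## 1 Introduction

The joint state and action spaces of a team grow exponentially with its size. When the agents are interchangeable, the team can be described by its empirical distribution. The resulting mean-field control problem no longer involves $N$, but it is non-convex and its state lies in a simplex of dimension $|\mathcal S|-1$.

Li et al. (2021) proposed MF-PPO, a policy optimization method with a permutation-invariant actor and critic. They proved global convergence with sample complexity independent of $N$, and concluded that additional agents help learning. Their theorem assumes that the Q-function of every policy is linear in the population distribution, which generally fails once the team reward contains a pairwise term. Their bound also contains density ratios between the optimal policy and the iterates. We ask whether global optimality follows from the interaction model alone, and which team size is best for training.

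Later work leaves both questions open. Q-learning on the simplex (Gu et al., 2020; Carmona et al., 2023) costs exponentially much in $|\mathcal S|$. Huang, He and Krause (2024) show that exponential cost is unavoidable for Lipschitz interactions. Model-based methods assume a realizable class of small complexity (Huang, Yardim and He, 2024), and policy gradient bounds carry an approximation error (Mondal et al., 2021). Anand et al. (2024) train on a subsample of agents that interact only through a global agent, with tables that grow with the local state space. Training on small populations first is an established heuristic (Long et al., 2020).

We answer both questions for smooth interactions, without convexity, contraction, realizability or concentrability. The table gives the sample complexity for fixed horizon, action set and smoothness constant, with $d=\min\{N,|\mathcal S|\}$.

| Access | $2\kappa$ derivatives | Analytic |
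|---|---|---|
| Simulator (Theorems 1, 2) | $\exp(\widetilde\Theta(\varepsilon^{-1/\kappa}))$ | $\mathrm{poly}(1/\varepsilon)$ |
| Episodes with small teams (Theorem 3) | $\le\lvert\mathcal S\rvert\exp(O(\varepsilon^{-1/\kappa}))$ | $\le\lvert\mathcal S\rvert\,\mathrm{poly}(1/\varepsilon)$ |
| Episodes with at least $N$ agents (Theorem 3) | $\ge\exp(\Omega(d))$ | $\ge d^{\Omega(\log(1/\varepsilon))}$ for large $d$ |

Our proofs draw on several earlier ideas.

- Extrapolation in the sample size goes back to Richardson and to Butzer (1953). Expansions in $1/N$ for particle systems appear in Del Moral et al. (2009) and, with extrapolation, in Chassagneux et al. (2022). We need a version that is uniform over policies, state spaces and the order of the expansion.
- Planning at a cost independent of the state space, and the reuse of trajectories, are due to Kearns, Mansour and Ng (1999, 2002). Applied directly, their methods must branch over $|\mathcal A|^N$ joint actions.
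- With one step and a polynomial reward of fixed degree, our problem is a dense constraint satisfaction problem, for which sampling schemes are known (Arora et al., 1995; Goldreich et al., 1998; Bernasconi et al., 2026; Bei and Wu, 2026). We borrow exhaustive sampling from that literature and adapt the hybrid argument of Mathieu and Schudy (2008).
- The backward pass follows Bagnell et al. (2003). The instance in Theorem 3 is a population version of a ridge bandit (Rajaraman et al., 2024).

**Notations.** $\mathcal P(X)$ is the set of distributions on $X$, and $[m]=\{1,\dots,m\}$. We write $(\mu\otimes\pi)(s,a)=\mu(s)\pi(a|s)$. For a map $f$ on a simplex, $\|D^jf\|$ is the supremum of $\|D^jf(\nu)[v_1,\dots,v_j]\|$ over all $\nu$ and all zero-sum directions with $\|v_i\|_1\le1$. Measures carry the $\ell_1$ norm. Constants $C,C_0,C_1,\dots$ depend only on the parameters $H,L,\kappa,|\mathcal A|$ below, and never on $N$ or $|\mathcal S|$.

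## 2 Problem Setup

Let $\mathcal S$ and $\mathcal A$ be finite, with $|\mathcal A|\ge2$, and put $\mathcal Z=\mathcal S\times\mathcal A$. A system consists of a horizon $H$, an initial law $\mu_1$, rewards $r_h:\mathcal P(\mathcal Z)\to[0,1]$, and kernels $P_h(\cdot|z,\nu)\in\mathcal P(\mathcal S)$.

The system defines a permutation-invariant MDP for every team size $N$. Initial states are i.i.d. from $\mu_1$. At step $h$, let $\nu$ be the empirical measure of the state-action pairs $z_1,\dots,z_N$. The team observes a reward in $[0,1]$ with mean $r_h(\nu)$, and the agents move independently according to $P_h(\cdot|z_i,\nu)$. The return is the total reward divided by $H$.

Under a *shared policy* $\pi$, each agent independently draws its action from $\pi_h(\cdot|s)$, given its own state $s$. Let $J_N(\pi)$ be the expected return.

**Definition 1 (mean-field problem).** Put $\mu_1^\pi=\mu_1$ and
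$$\nu_h^\pi=\mu_h^\pi\otimes\pi_h,\qquad \mu_{h+1}^\pi=\sum_z\nu_h^\pi(z)P_h(\cdot|z,\nu_h^\pi),\qquad J(\pi)=\frac1H\sum_{h=1}^Hr_h(\nu_h^\pi).$$
Let $\pi^*$ attain $J^*=\max_\pi J(\pi)$.

The flow is deterministic, so allowing policies to observe the population does not increase $J^*$.

**Assumption 1.** For some $\kappa\in\{1,2,\dots,\infty\}$ and $L\ge1$, the maps $r_h$ and $\nu\mapsto P_h(\cdot|z,\nu)$ are $C^{2\kappa}$. Each of them satisfies $\|D^jf\|\le L^jj!$ for all integers $1\le j\le2\kappa$.

We call the case $\kappa=\infty$ *analytic*. By Cauchy's estimate, it covers maps with a bounded holomorphic extension to a complex $\ell_1$-neighborhood of fixed radius. Examples are bounded pairwise interactions, softmax attention with bounded scores and values, and DeepSets with bounded features and a fixed analytic readout. No regularity in $s$ is required.

A *simulator call* either draws a state from $\mu_1$, or takes $(h,z,\nu)$ and returns a reward and a next state. Our algorithm only queries small teams assembled from states that the simulator has already returned.

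Let $Q_h^\pi(\nu)$ be the mean-field return collected from step $h$ onward, when the state-action law at step $h$ is $\nu$ and $\pi$ is used afterwards. It is Lipschitz in $\nu$ with constant $\Lambda=L(1+L)^H$. Switching from $\pi'$ to $\pi$ one step at a time gives
$$J(\pi)-J(\pi')=\sum_h\big[Q_h^\pi(\mu_h^{\pi'}\otimes\pi_h)-Q_h^\pi(\mu_h^{\pi'}\otimes\pi_h')\big].\tag{1}$$

Let $Q_{h,N}^\pi(\nu)$ be the corresponding expected return of $N$ agents whose pairs at step $h$ are i.i.d. from $\nu$. Let $\mu_{h,N}^\pi$ be the law of one agent's state at step $h$ in an $N$-agent episode.

**Proposition 1 (small teams determine values).** There is an integer $C_0$ with the following property. For integers $1\le k\le\kappa$ and $m\ge C_0$, put
$$n_i=(k+i)m,\qquad c_i=\prod_{l\in[k]\setminus\{i\}}\frac{n_i}{n_i-n_l},\qquad W=\sum_{i=1}^k|c_i|.$$
Then $1\le W\le11^k$, and for all $\pi,h,\nu$,
$$\Big|Q_h^\pi(\nu)-\sum_ic_iQ_{h,n_i}^\pi(\nu)\Big|\le\Big(\frac{C_0}m\Big)^k,\qquad\Big\|\mu_h^\pi-\sum_ic_i\mu_{h,n_i}^\pi\Big\|_1\le\Big(\frac{C_0}m\Big)^k.$$
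In addition, $|J_N(\pi)-J(\pi)|\le C_0/N$ for all $N$.

For an integer $t\ge1$, *level $t$* is the following choice of parameters, whose error is at most $\tau(t)$:

- If $\kappa<\infty$, take $(k,m)=(\kappa,C_0t)$ and $\tau(t)=t^{-\kappa}$.
- If $\kappa=\infty$, take $(k,m)=(t,2C_0)$ and $\tau(t)=2^{-t}$.

Fix $\varepsilon\in(0,1/2)$ and put $\eta=\varepsilon/(80H(1+2\Lambda))$. Let $t_*$ be the first level with $\tau(t_*)\le\eta$. From now on $n_i,c_i,W$ refer to level $t_*$, and $n=2km$ is the largest team size. Thus $W\le\varepsilon^{-C}$. Moreover $n=O(\varepsilon^{-1/\kappa})$ for finite $\kappa$, and $n=O(\log(1/\varepsilon))$ in the analytic case.

Define an exploration law $\beta_h$ as follows. Draw a team size $u\in[n]$ with probability proportional to $2^{-u}$. Run that team with uniformly random actions, and return the first agent's state at step $h$.

**Proposition 2 (small teams explore).** For every $\pi$ and $h$, the function $\ell=\max\{0,\log(\mu_h^\pi/\beta_h)\}$ satisfies
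$$\mu_h^\pi\{\ell>C_1t\}\le2\tau(t)\qquad(1\le t\le t_*).$$

Propositions 1 and 2 play the roles of realizability and concentrability. Both are consequences of Assumption 1.

## 3 Small-Team Proximal Policy Optimization

A *teammate list* is an element of $\mathcal Z^{n-1}$. Our policies are parameterized by arrays $\theta=(T_{h,j})_{h\in[H],j\in[K]}$ of such lists. We use
$$K=\lceil4n^2W^2\eta^{-2}\log|\mathcal A|\rceil,\qquad\upsilon=W\sqrt{K/(2\log|\mathcal A|)}.$$
The policy $\pi^\theta$ is defined backward in $h$ by two procedures.

**• Policy Evaluation.** The critic $\mathrm{Rollout}_h(z_1,\dots,z_n)$ draws an index $i$ with probability $|c_i|/W$ and selects $n_i$ of its $n$ arguments uniformly at random. It simulates them as a team from step $h$, using $\pi^\theta$ at later steps. It outputs $W\,\mathrm{sign}(c_i)$ times the return collected. Its mean is permutation invariant and bounded by $W$.

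**• Policy Improvement.** An agent in state $s$ at step $h$ runs $\mathrm{Act}_h(s)$. Starting from the uniform distribution $p_1$ on $\mathcal A$, it computes for $j\in[K]$
$$\hat g_j(a)=\mathrm{Rollout}_h((s,a),T_{h,j}),\qquad p_{j+1}=\arg\max_p\big\{\langle\hat g_j,p\rangle-\upsilon\,\mathrm{KL}(p\|p_j)\big\}.$$
Equivalently, $p_{j+1}\propto p_je^{\hat g_j/\upsilon}$. The agent then draws $j$ uniformly from $[K]$ and an action from $p_j$.

Every call uses fresh randomness. Hence the procedure implements the shared policy
$$\pi_h^\theta=\frac1K\sum_{j=1}^K\pi_{h,j},\qquad\pi_{h,j}(\cdot|s)=\mathbb E\,p_j.$$
Execution needs no communication. An agent uses its own state, the array $\theta$, and the simulator, as in sparse sampling.

**Algorithm 1 (Small-Team PPO).**

1. For each $(h,j)$, independently draw a pool of $M$ lists whose entries are i.i.d. from $\beta_h\otimes\mathrm{Unif}(\mathcal A)$.
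2. For every $\theta$ that takes one list from each pool, estimate $J(\pi^\theta)$ by averaging $R$ runs of $\mathrm{Rollout}_1$ on i.i.d. pairs from $\mu_1\otimes\pi_1^\theta$. Share simulator calls between candidates as in Lemma 3.
3. Return the policy $\hat\pi$ with the largest estimate, together with that estimate $\hat J$.

## 4 Global Convergence of Small-Team PPO

Put $B=\varepsilon^{-1/\kappa}\log(1/\varepsilon)$, with the convention $\varepsilon^{-1/\infty}=1$.

**Theorem 1 (global optimality).** Under Assumption 1, take $M$ and $R$ as in Lemmas 2 and 3. With probability at least $1-\varepsilon$,
$$J(\hat\pi)\ge J^*-\varepsilon\qquad\text{and}\qquad|\hat J-J^*|\le\varepsilon.$$
Algorithm 1 makes at most $e^{CB}$ simulator calls, which is $\varepsilon^{-C}$ in the analytic case. It runs in time $\exp(\varepsilon^{-C})$. Each decision of an agent under $\hat\pi$ takes at most $\varepsilon^{-C}$ operations and simulator calls.

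Let $V_N^*$ be the optimal return of $N$ agents under centralized, history-dependent control.

**Corollary 1.** On the same event, $J_N(\hat\pi)\ge\max_\pi J_N(\pi)-\varepsilon-2C_0/N$ for every $N$. If $N\ge e^{CB}$, then $J_N(\hat\pi)\ge V_N^*-2\varepsilon$.

The polynomial bound concerns samples. A running time polynomial in $1/\varepsilon$ would give a randomized polynomial-time algorithm for Max-Cut, which is a one-step system with a pairwise reward and $\varepsilon=|\mathcal S|^{-3}$.

***Proof Sketch.*** Imagine a population that initially follows $\pi^*$. At iteration $j$, move a $1/K$ fraction of it to the $j$-th PPO iterate. Each move is small, so its effect is nearly linear, and the regret bound of PPO controls the sum of the linear effects. This argument needs no convexity.

**Lemma 1 (policy improvement).** Fix $h$, the lists at all later steps, and any $\mu\in\mathcal P(\mathcal S)$. Put
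$$\sigma_j=\pi_h^*+\frac1K\sum_{i<j}(\pi_{h,i}-\pi_h^*).$$
For $j=1,\dots,K$ in turn, draw the entries of $T_{h,j}$ i.i.d. from $\mu\otimes\sigma_j$. Then
$$\mathbb E\,Q_h^{\pi^\theta}(\mu\otimes\pi_h^\theta)\ge Q_h^{\pi^\theta}(\mu\otimes\pi_h^*)-4\eta.$$

The learner cannot draw these lists, because it does not know $\pi^*$. Proposition 2 shows that the pools contain suitable lists anyway.

**Lemma 2 (exploration).** Let $M=\lceil e^{C_2B}\rceil$ with $C_2$ large enough. With probability at least $1-\varepsilon/2$, some candidate satisfies $J(\pi^\theta)\ge J^*-\varepsilon/2$.

There are $M^{HK}$ candidates, but their evaluations involve far fewer distinct simulator calls.

**Lemma 3 (policy evaluation).** Let $R=\lceil128W^2\varepsilon^{-2}\log(4M^{HK}/\varepsilon)\rceil$. Step 2 can be implemented with $e^{CB}$ simulator calls. With probability at least $1-\varepsilon/2$, every estimate is within $\varepsilon/4$ of its target.

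Complete proofs are in Appendix B.

## 5 Lower Bounds and the Price of Large Teams

The next theorem shows that the exponent $1/\kappa$ is optimal. It also shows that the constants must grow exponentially with $H$, and that Lipschitz continuity cannot replace smoothness.

**Theorem 2.** Suppose an algorithm makes at most $T$ arbitrary simulator calls in training and at most $T$ in each decision. Suppose its policy is $\varepsilon$-optimal with probability at least $1/2$ on every system of the given class with $|\mathcal A|=2$ and $L=1$.

(a) If $\kappa<\infty$ and $H\ge2$, there is $c=c(\kappa)>0$ such that for all $\varepsilon\le c/H$,
$$T\ge\exp\Big(c\big(2^H/(H\varepsilon)\big)^{1/\kappa}\Big).$$

(b) If $\kappa=\infty$ and $\varepsilon=1/(4H)$, then $T\ge\exp(\Omega(2^H))$ as $H\to\infty$.

(c) For rewards that are merely 1-Lipschitz, with $H=1$ and $\varepsilon=1/10$, we have $T\ge\exp(\Omega(|\mathcal S|))$ as $|\mathcal S|\to\infty$.

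Now remove the simulator. In each episode the learner chooses a team size, observes all states, controls all actions, and observes the team rewards. At the end it outputs a shared policy, which must be $\varepsilon$-optimal for $J$ with probability at least $1/2$.

**Theorem 3.** Under Assumption 1:

(a) $|\mathcal S|e^{Cn}$ episodes suffice, each with at most $n$ agents taking uniformly random actions.

(b) Suppose every episode must have at least $N$ agents, and let $d=\min\{N,|\mathcal S|\}$. Take $H=L=1$ and $|\mathcal A|=2$.

- If $\kappa<\infty$, then $\exp(\Omega(d))$ episodes are necessary as $d\to\infty$, at an accuracy depending only on $\kappa$.
- If $\kappa=\infty$ and $q\ge1$ is an integer, then $\frac14(d/(6q^2))^q-1$ episodes are necessary at accuracy $\varepsilon=4^{-q}/2$.

The hard reward is a DeepSet with one pooled feature. In a large team this feature concentrates near zero until the learner already knows a good policy. In a small team it fluctuates, and the fluctuations reveal the reward. This is consistent with Li et al. (2021), whose linearity assumption excludes the example. Their conclusion that more agents help does not extend to exploration under nonlinear interactions.

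## 6 Conclusion

Smoothness of the interaction is enough for globally optimal mean-field policy optimization at a cost independent of the numbers of agents and states. The order of smoothness determines both the training team size and the sample complexity.

For finite $\kappa$, a factor $\log(1/\varepsilon)$ remains between the exponents of our upper and lower bounds. The guarantee uses the outer search of Algorithm 1, and makes no claim about a single PPO run. Systems with common noise are not covered.

## Appendix A: Proofs in Section 2

For a map $f$ from $\mathcal P(\mathcal Z)$ to a normed space, put $\|D^0f\|=\sup\|f\|$ and
$$\|f\|_{\rho,p}=\sum_{j=0}^p\frac{\rho^j}{j!}\|D^jf\|.$$
We use three rules. They follow, respectively, from the Leibniz formula, the Faà di Bruno formula, and $\binom{j+l}l\le2^{j+l}$.

- **Product.** The norm is submultiplicative under bilinear maps of norm one.
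- **Composition.** If $\sum_{j=1}^p(\rho')^j\|D^j\Phi\|/j!\le\rho$, then $\|f\circ\Phi\|_{\rho',p}\le\|f\|_{\rho,p}$.
- **Derivative.** $\|D^lf/l!\|_{\rho/2,p-l}\le(2/\rho)^l\|f\|_{\rho,p}$.

**Lemma 4 (one step).** Let $G(z,\nu)\in\mathcal P(\mathcal Z)$ satisfy the derivative bounds of Assumption 1, and put $\Phi(\nu)=\sum_z\nu(z)G(z,\nu)$. Let $1\le k\le\kappa$, $0<\rho\le1$ and $\|f\|_{\rho,2k}\le1$. There are an absolute constant $c_0$ and functions $f_0=f\circ\Phi,f_1,\dots,f_{k-1}$ with
$$\|f_j\|_{\rho/(8L),\,2k-2j}\le(c_0k/\rho^2)^j$$
and the following property. Let $N\ge c_0k/\rho^2$, and let $z_1,\dots,z_N$ have empirical measure $\nu$. Let $\nu'$ be the empirical measure of independent draws $z_i'\sim G(z_i,\nu)$. Then
$$\Big|\mathbb Ef(\nu')-\sum_{j<k}N^{-j}f_j(\nu)\Big|\le\Big(\frac{c_0k}{\rho^2N}\Big)^k.$$

*Proof.* Put $\xi_i=\delta_{z_i'}-G(z_i,\nu)$. These vectors are independent and centered, with $\|\xi_i\|_1\le2$. Every point $\Phi(\nu)+N^{-1}\sum_it_i\xi_i$ with $t_i\in[0,1]$ lies in the simplex, and taking all $t_i=1$ gives $\nu'$. Split $f$ into its Taylor polynomial of degree $2k-1$ at $\Phi(\nu)$ and a remainder $g$.

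*The remainder.* The distance $\|\nu'-\Phi(\nu)\|_1$ need not be small, so we switch the agents' noise on gradually. For $I\subseteq[N]$ let
$$u(I)=\mathbb E\,g\Big(\Phi(\nu)+N^{-1}\sum_{i\in I}\xi_i\Big).$$
Let $\psi(t)=\mathbb Eu(I_t)$, where $I_t$ contains each index independently with probability $t$. Then $\psi(0)=0$ and $\psi(1)=\mathbb Eg(\nu')$. The quantity $\psi^{(j)}(t)/j!$ is a sum of $\binom Nj$ expected mixed differences of $u$ of order $j$.

In each variable of a mixed difference, expand to second order in $\xi_i/N$. The linear term has mean zero. Each variable therefore contributes two derivatives and a factor at most $2/N^2$. Since $\|D^{2k}g\|\le(2k)!\rho^{-2k}$,
$$\frac{|\psi^{(k)}(t)|}{k!}\le\binom Nk\Big(\frac2{N^2}\Big)^k\frac{(2k)!}{\rho^{2k}}\le\Big(\frac{4k}{\rho^2N}\Big)^k.$$
Taylor's theorem also gives $|u(I)|\le(2|I|/(\rho N))^{2k}$. Hence, for $1\le j<k$,
$$\frac{|\psi^{(j)}(0)|}{j!}\le\Big(\frac{eN}j\Big)^j2^j\Big(\frac{2j}{\rho N}\Big)^{2k}\le\Big(\frac{8ek}{\rho^2N}\Big)^k.$$
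Expanding $\psi$ at zero yields $|\mathbb Eg(\nu')|\le(16ek/(\rho^2N))^k$.

*The polynomial.* Put $\rho'=\rho/(8L)$. View $G$ as a map into $\ell_\infty(\mathcal Z;\ell_1)$. Then $\|G\|_{\rho',2k}\le1+2L\rho'\le3/2$. By the product rule, the terms of positive order in $\|\Phi\|_{\rho',2k}$ sum to at most
$$(1+\rho')(1+2L\rho')-1\le\rho/2.$$

Let $\Gamma_p(\nu)$ be the $p$-th cumulant tensor of $\delta_{z'}$ under $z'\sim G(z,\nu)$, averaged over $z\sim\nu$. Each moment tensor of $\delta_{z'}$ is a diagonal copy of $G$. The formula for a cumulant in terms of moments has coefficients of total absolute value at most $2^pp!$. The product rule therefore gives $\|\Gamma_p\|_{\rho',2k}\le6^pp!$.

Cumulants add over independent summands, so
$$\mathbb E(\nu'-\Phi(\nu))^{\otimes l}=\sum_{\mathfrak p}N^{|\mathfrak p|-l}\bigotimes_{I\in\mathfrak p}\Gamma_{|I|}(\nu),$$
where $\mathfrak p$ ranges over partitions of $[l]$ without singletons. Pair this with $D^lf(\Phi(\nu))/l!$ and sum over $l<2k$. Let $f_j(\nu)$ be the coefficient of $N^{-j}$. Then $f_0=f\circ\Phi$, and only $l\le2j$ contributes to $f_j$.

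The sum of $\prod_I|I|!$ over partitions with $l-j$ blocks is at most $2^l\,l!/(l-j)!\le2^l(2k)^j$. Extending $D^lf$ from zero-sum vectors to all of $\ell_1$ costs a factor $2^l$. For $1\le j<k$, the three rules now give
$$\|f_j\|_{\rho',2k-2j}\le\sum_{l\le2j}(48/\rho)^l(2k)^j\le(10^4k/\rho^2)^j.$$
For $j\ge k$ the same bound holds in the supremum norm. Those terms sum to at most $2(10^4k/(\rho^2N))^k$ when $N\ge2\cdot10^4k/\rho^2$. Taking $c_0=10^5$ completes the proof. ∎

**Proof of Proposition 1.** Let $f$ be a reward $r_{h'}$, or a linear function $\langle\phi,\nu\rangle$ with $|\phi|\le1$. Then $\|f\|_{1/(2L),2k}\le2$.

We propagate the expectation of $f$ backward with Lemma 4, using the kernels $G=P_h\otimes\pi_{h+1}$. The initial i.i.d. draw is one further step, with a constant kernel. There are at most $H$ steps, so every radius is at least $\rho_*=(8L)^{-H}/(2L)$. Put $b=c_0/\rho_*^2$ and let $N\ge bk$.

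We claim that after $t$ steps the conditional expectation equals $\sum_{j<k}N^{-j}v_j$, up to an error $2(tbk/N)^k$. Here $v_j$ does not depend on $N$, and has norm at most $2(tbk)^j$ at the current radius and order $2k-2j$.

For the induction, apply Lemma 4 to each $v_j$ with $k-j$ in place of $k$. Both the new coefficients and the new error are then bounded using $\sum_{i\le j}t^i\le(t+1)^j$.

Consequently the expectation of $f$ in a team of size $N$ is within $2(Hbk/N)^k$ of $p(1/N)$. The polynomial $p$ has degree less than $k$, and $p(0)$ is the mean-field value of $f$.

The $c_i$ are the Lagrange weights at zero for the nodes $1/n_i$. Hence $\sum_ic_ip(1/n_i)=p(0)$ and $\sum_ic_i=1$. Also
$$W\le\sum_{i=1}^k\frac{(2k)^{k-1}}{(i-1)!\,(k-i)!}=\frac{(4k)^{k-1}}{(k-1)!}\le11^k.$$
Since $n_i\ge km$, the extrapolation error is at most $2(11Hb/m)^k$. Take $C_0=\lceil22Hb\rceil$.

Averaging over the rewards gives the first inequality, and taking the supremum over $\phi$ gives the second. The expansion with $k=1$ gives the bound on $J_N$ for $N\ge b$. For smaller $N$ that bound is trivial. ∎

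**Proof of Proposition 2.** In a team of size $u\le n$, the likelihood ratio of $\pi$ to uniform play is at most $|\mathcal A|^{uH}$. Hence $\mu_{h,u}^\pi\le(2|\mathcal A|^H)^u\beta_h$.

At level $t\le t_*$, the team sizes are at most $\min\{Ct,n\}$, and the weights have total absolute value at most $e^{Ct}$. Proposition 1 therefore gives
$$\sum_s\big(\mu_h^\pi(s)-e^{C't}\beta_h(s)\big)_+\le\tau(t).$$
Put $C_1=C'+1$. On $\{\ell>C_1t\}$, each summand is at least $\mu_h^\pi(s)/2$. ∎

## Appendix B: Proofs in Section 4

**Proof of Lemma 1.** Let $f(z_1,\dots,z_n)$ be the mean of $\mathrm{Rollout}_h$, and put $F(\nu)=\int f\,d\nu^{\otimes n}$. Both depend only on the lists at later steps. We have $F=\sum_ic_iQ_{h,n_i}^{\pi^\theta}$, so $|F-Q_h^{\pi^\theta}|\le\eta$. Also $\|D^2F\|\le n^2W$.

For gains in $[-W,W]$, exponential weights has regret at most $\upsilon\log|\mathcal A|+KW^2/(2\upsilon)$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Given the lists, $\hat g_j$ is independent of $p_j$ and has mean $g_j(s,\cdot)=f((s,\cdot),T_{h,j})$. So for every $s$ and every choice of lists,
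$$\sum_{j=1}^K\big\langle g_j(s,\cdot),\pi_h^*(\cdot|s)-\pi_{h,j}(\cdot|s)\big\rangle\le W\sqrt{2K\log|\mathcal A|}.\tag{2}$$

Put $\nu_j=\mu\otimes\sigma_j$, so that $\|\nu_{j+1}-\nu_j\|_1\le2/K$. Both $\sigma_j$ and $\pi_{h,j}$ are determined before $T_{h,j}$ is drawn. Taylor's theorem and the symmetry of $f$ give
$$F(\nu_{j+1})-F(\nu_j)\ge\frac nK\,\mathbb E_{T_{h,j}}\big\langle g_j,\mu\otimes(\pi_{h,j}-\pi_h^*)\big\rangle-\frac{2n^2W}{K^2}.$$
Sum over $j$, take expectations, and apply (2). Since $\sigma_1=\pi_h^*$ and $\sigma_{K+1}=\pi_h^\theta$,
$$\mathbb EF(\mu\otimes\pi_h^\theta)-F(\mu\otimes\pi_h^*)\ge-nW\sqrt{\frac{2\log|\mathcal A|}K}-\frac{2n^2W}K\ge-2\eta.$$
Replacing $F$ by $Q_h^{\pi^\theta}$ costs another $2\eta$. ∎

**Proof of Lemma 2.** *An ideal array.* Apply Proposition 2 to $\pi^*$. Let $\tilde\mu_h$ be $\mu_h^{\pi^*}$ conditioned on $\{\ell\le C_1t_*\}$. Then
$$\|\tilde\mu_h-\mu_h^{\pi^*}\|_1\le4\eta,\qquad\tilde\mu_h\le2e^\ell\beta_h,\qquad\tilde\mu_h\{\ell>C_1t\}\le4\tau(t)\quad(t\ge1).$$
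For $h=H,\dots,1$, draw lists as in Lemma 1 with $\mu=\tilde\mu_h$. By (1) and the Lipschitz bound on $Q$,
$$\mathbb E\big[J^*-J(\pi^\theta)\big]\le H(4\eta+8\Lambda\eta)=\varepsilon/20.$$
The gap is nonnegative, so it is at most $\varepsilon/2$ with probability at least $0.9$.

*A density bound.* Put $\delta=1/(10HK)$. Let $Y$ be the sum of $\ell$ over $n-1$ independent draws from $\tilde\mu_h$. We claim that $Y\le CB$ with probability at least $1-\delta$. Note that $\log(1/\delta)=O(\log(1/\varepsilon))$.

- If $\kappa=\infty$, the tail bound gives $\mathbb Ee^{\ell/(2C_1)}\le C$. Hence $\Pr(Y>y)\le C^ne^{-y/(2C_1)}$, and $n=O(\log(1/\varepsilon))$.
- If $\kappa<\infty$, the tail bound and the truncation give $\mathbb E\ell=O(\log(1/\varepsilon))$. With $\lambda=1/(C_1t_*)$ we have $e^{\lambda\ell}\le1+2\lambda\ell$. Hence $\Pr(Y>y)\le\exp(2\lambda n\,\mathbb E\ell-\lambda y)$, and both $n$ and $1/\lambda$ are $O(\varepsilon^{-1/\kappa})$.

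The claim follows in both cases. On $\{Y\le CB\}$, the law of an ideal list has density at most $M_0=(2|\mathcal A|)^ne^{CB}$ with respect to the law of a pool element. This holds whatever the earlier lists were.

*Rejection sampling.* For the analysis, process the pools in the order of the ideal construction. In each pool, scan $\lceil2M_0\log(1/\delta)\rceil$ elements. Reject an element if $Y>CB$, and otherwise accept it with probability equal to its density divided by $M_0$.

Each element is accepted with probability at least $1/(2M_0)$, so the scan fails with probability at most $\delta$. The first accepted element is within total variation $\delta$ of an ideal list. The selected array can therefore be coupled to equal the ideal array, except with probability $2HK\delta=0.2$.

One such attempt finds an $\varepsilon/2$-optimal candidate with probability at least $0.7$. For large $C_2$, the pools allow $\lceil\log(2/\varepsilon)\rceil$ independent attempts. ∎

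**Proof of Lemma 3.** Condition on the pools. Give each simulator call and each internal random choice an *address*, consisting of:

- the run number in $[R]$;
- for each enclosing call of $\mathrm{Act}$, the iteration $j$, the position of $T_{h,j}$ in its pool, and the action being evaluated;
- for each enclosing rollout, the current step, the agent concerned, and the joint actions taken so far;
- a tag specifying the kind of operation.

Sample an outcome the first time an address is used, and reuse it for all candidates.

The input of a call is determined by its address and the outcomes at its predecessor addresses. Indeed, the initial team of a rollout is specified by the calling agent's state, the evaluated action, a pool element and the stored random subset. Later states are stored outcomes, and later actions are part of the address.

For a fixed candidate, each address is read at most once, and only after its predecessors. Its $R$ runs therefore have exactly the law of independent runs with fresh randomness. Their mean is within $\eta\le\varepsilon/8$ of $J(\pi^\theta)$. Hoeffding's inequality and a union bound over the $M^{HK}$ candidates give the accuracy claim.

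Nested calls of $\mathrm{Act}$ have strictly increasing step indices. The number of addresses is therefore at most
$$R\big(CKMHn|\mathcal A|^{nH+1}\big)^{H+1}\le e^{C'B}.\qquad∎$$

**Proof of Theorem 1.** On the events of Lemmas 2 and 3,
$$J^*-3\varepsilon/4\le\hat J\le J(\hat\pi)+\varepsilon/4\le J^*+\varepsilon/4.$$
This gives both accuracy claims. Drawing the pools takes $O(H^2KMn^2)$ calls, so the total is $e^{CB}$.

One decision is a recursion of depth at most $H$, with branching $O(K|\mathcal A|nH)$. It costs $\varepsilon^{-C}$. Finally, $K$, $R$ and $\log M$ are polynomial in $1/\varepsilon$, which bounds the time of the search. ∎

**Proof of Corollary 1.** The first claim follows from Proposition 1.

For the second, let $U_h(\mu)$ be the optimal mean-field return from step $h$ and state law $\mu$. Apply Theorem 1 to this problem, padded with zero rewards, at accuracy $\varepsilon'=\varepsilon/(16H)$. After clipping to $[0,1]$, we obtain an estimator of $U_h(\mu)$ with bias at most $2\varepsilon'$. It accesses $\mu$ only through $R'\le e^{CB}$ samples.

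Let $\hat\mu$ be the empirical measure of $N$ independent states whose average law is $\mu$. A sample from either measure can be drawn by first choosing a uniform agent index. The two sequences of $R'$ samples can be coupled to agree unless an index repeats. Hence
$$\mathbb EU_h(\hat\mu)\le U_h(\mu)+4\varepsilon'+(R')^2/N.$$

Every joint action produces an empirical measure of the form $\hat\mu\otimes\pi_h$. Given the joint action, the next states are independent, and their average law is the mean-field update of that measure. Backward induction in the Bellman equation therefore gives
$$V_N^*\le J^*+H\big(4\varepsilon'+(R')^2/N\big).$$
Combine this with $J_N(\hat\pi)\ge J^*-\varepsilon-C_0/N$. ∎

## Appendix C: Proofs in Section 5

**Proof of Theorem 2.** In each construction, the initial state is a uniform type in $[d]$, and $\mathcal A=\{\pm1\}$. There is a hidden vector $x\in\{\pm1\}^d$ and a null system that does not depend on $x$. Let $\nu_x$ be uniform on $\{(s,x_s):s\in[d]\}$.

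Suppose that the answer to any fixed query can be coupled to agree with the null answer, except with probability $p$ averaged over $x$. Couple the training run and one decision at a uniform type. The first-step law $\nu$ and its null counterpart $\nu^0$ then satisfy
$$\mathbb E\|\nu-\nu^0\|_1\le4Tp,\tag{3}$$
and $\nu^0$ is independent of $x$.

(a) By greedy packing and Hoeffding's inequality, there is a code $\mathcal C\subseteq\{\pm1\}^d$ with Hamming distance at least $d/4$ and $|\mathcal C|\ge e^{d/8}$. Draw $x$ uniformly from $\mathcal C$. Fix a smooth $\varphi$ with values in $[0,1]$, equal to one at zero and vanishing on $[1/9,\infty)$. Put
$$b_x(\nu)=\alpha\,\varphi\big(d\|\nu-\nu_x\|_2^2\big).$$
Distinct centers are at Euclidean distance at least $(2d)^{-1/2}$, so the supports are disjoint. Since $\|v\|_2\le\|v\|_1$, we have $\|D^jb_x\|=O_j(\alpha d^{j/2})$.

At step one, each agent becomes *marked* with probability $b_x(\nu)$. Afterwards marks persist, and each unmarked agent becomes marked with probability equal to the marked fraction. The only reward is the marked fraction at step $H$. With $D=2^{H-2}$, the return is
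$$\big(1-(1-b_x(\nu))^D\big)/H.$$

Take $\alpha=4H\varepsilon/D$ and $d=\lfloor(c'/\alpha)^{1/\kappa}\rfloor$. For small $c'=c'(\kappa)$, Assumption 1 holds with $L=1$, and $b_x$ is 1-Lipschitz. Since $D\alpha\le1$, we have $J^*\ge2\varepsilon$. A successful algorithm thus has expected return at least $\varepsilon/2$, which forces $\mathbb Eb_x(\nu)\ge\alpha/8$.

The null system replaces $b_x$ by zero, so $p=1/|\mathcal C|$. By (3), $\mathbb Eb_x(\nu)\le(\alpha+4T)/|\mathcal C|$. Since $\alpha\ge c'(d+1)^{-\kappa}$, this gives $T\ge e^{d/10}$ for large $d$, which proves (a).

(b) Put $D=2^{H-1}$ and $d=D/4$, and draw $x$ uniformly from $\{\pm1\}^d$. Each agent carries a record, initially its own type and first action. At each transition it appends the record of an agent drawn from $\nu$, truncating at length $D$. This kernel is linear in $\nu$. In the mean-field system, a record at step $H$ consists of $D$ independent draws from the first-step law.

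Call a record *good* if it mentions at least $d/2$ types and all its entries agree with $x$. The only reward comes at step $H$, and is Bernoulli with mean equal to the fraction of good records. Playing $x$ shows that $HJ^*\ge1-2^{d-D}\ge7/8$.

The null system has zero reward, and $p\le2^{-d/2}$. The quantity $HJ$ is $D$-Lipschitz in the first-step law. By (3), a successful algorithm satisfies
$$5/16\le\mathbb E[HJ]\le(1+4DT)2^{-d/2}.$$

(c) Use the code from (a) and the reward $(1/5-\|\nu-\nu_x\|_1)_+$. The supports are disjoint, since distinct centers are at $\ell_1$-distance at least $1/2$. By (3), success requires $1/20\le(1+4T)/|\mathcal C|$. ∎

**Proof of Theorem 3.** (a) In each episode, draw $i$ with probability $|c_i|/W$ and run $n_i$ agents with uniform actions. For any shared policy $\pi$, consider
$$W\,\mathrm{sign}(c_i)\cdot(\text{return})\cdot\prod_{h=1}^H\prod_{l=1}^{n_i}|\mathcal A|\,\pi_h(a_h^l|s_h^l).$$
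This variable is bounded by $W|\mathcal A|^{nH}$. Its mean is $\sum_ic_iJ_{n_i}(\pi)$, which is within $\eta$ of $J(\pi)$.

By (1), $J$ is $H\Lambda$-Lipschitz for the distance $\max_{h,s}\|\pi_h(\cdot|s)-\pi_h'(\cdot|s)\|_1$. A fixed net of $(C/\varepsilon)^{H|\mathcal S||\mathcal A|}$ policies therefore contains an $\varepsilon/2$-optimal one. By Hoeffding's inequality, $|\mathcal S|e^{Cn}$ episodes estimate all their values within $\varepsilon/4$ with probability at least $1/2$. Output the policy with the best estimate.

(b) Let $\mu_1$ be uniform, let $\mathcal A=\{\pm1\}$, and draw $x$ uniformly from $\{\pm1\}^{\mathcal S}$. The reward is Bernoulli with mean $\varphi(X)$, where $X=\sum_{s,a}\nu(s,a)x_sa$ and
$$\varphi(y)=\frac{(y-1/2)_+^{2\kappa+1}}{(2\kappa+1)!}\quad(\kappa<\infty),\qquad\varphi(y)=(y/2)^{2q}\quad(\kappa=\infty).$$
Assumption 1 holds with $L=1$, and $J^*=\varphi(1)$.

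Consider the null run, in which all rewards are zero. It is independent of $x$. Suppose that $\mathbb E\varphi(X)\le p\,\varphi(1)$ in each of its episodes, and also for its output policy. Coupling the real run to the null run over $T$ episodes gives
$$\mathbb EJ(\hat\pi)\le(T+1)p\,\varphi(1).$$
Success at accuracy $\varphi(1)/2$ therefore requires $T\ge1/(4p)-1$.

It remains to bound $p$. In an episode with $N'\ge N$ agents, let $\hat\mu$ be the empirical state law. Then $X=\sum_sx_sw_s$, where $|w_s|\le\hat\mu(s)$ and $(w,\hat\mu)$ is independent of $x$. For the output policy, $|w_s|\le1/|\mathcal S|$, and both bounds below hold directly.

*Finite $\kappa$.* Call $s$ heavy if $\hat\mu(s)>2^{10}/d$. There are fewer than $u=d/2^{10}$ heavy states. Put $y=|\mathcal S|/u\ge2^{10}$. A union bound over sets of states and sets of agents shows that the heavy states contain a quarter of the agents with probability at most
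$$(ey)^u\,2^{N'}y^{-N'/4}\le2^{N'}y^{-N'/5}\le2^{-N'}.$$
On the other states, $\sum_sw_s^2\le2^{10}/d$. Hoeffding's inequality gives
$$\Pr(X>1/2)\le2^{-d}+e^{-d/2^{15}},$$
which we may take as $p$.

*Analytic case.* Khintchine's inequality gives $\mathbb EX^{2q}\le(2q)^q\,\mathbb E\big(\sum_s\hat\mu(s)^2\big)^q$. The last expectation is the probability that, in each of $q$ pairs of agents sampled with replacement, the two agents have the same state.

Reveal the pairs in order. The second agent of a pair has appeared before with probability at most $2q/N'$. Otherwise its state matches with probability $1/|\mathcal S|$. Hence
$$\mathbb EX^{2q}\le\Big(\frac{2q}{|\mathcal S|}+\frac{4q^2}{N'}\Big)^q\le\Big(\frac{6q^2}d\Big)^q,$$
which we may take as $p$. ∎
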